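\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}

\begin{document}
\title{Optimal Randomized Tradeoffs for the Canadian Traveller Problem with Predictions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Optimal Randomized Tradeoffs for $k$-CTP with Predictions}
\institute{}
\maketitle

\begin{abstract}
We study the $k$-Canadian Traveller Problem ($k$-CTP) with predictions. A traveller walks from $s$ to $t$ in a known graph with at most $k$ hidden blocked edges, and is given an unreliable list of these edges. Bampis, Escoffier and Xefteris proved that a randomized algorithm with consistency $1+\epsilon$ has robustness at least $k+k/\epsilon$. They achieved $k+4k/\epsilon$ on path-disjoint graphs, and conjectured that their lower bound is tight on these graphs.

We prove this conjecture for all $0<\epsilon\le k$. We then show that for $\epsilon\le 1/12$ the same optimal tradeoff is achieved on \emph{every} graph, in polynomial time and without knowing $k$. For larger $\epsilon$ we achieve robustness $2k+k/\epsilon+\epsilon/(4k)$ on every graph. Finally, we show that general graphs do require some restriction on $\epsilon$: for every even $k\ge4$, no randomized algorithm for $k$-CTP is $(k+1)$-competitive.
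\end{abstract}

\section{Introduction}

The Canadian Traveller Problem of Papadimitriou and Yannakakis~\cite{PY} models routing in a network whose links may have failed. We consider the version $k$-CTP of Bar-Noy and Schieber~\cite{BNS}. A traveller knows an undirected graph $G$ with non-negative edge costs, a source $s$ and a destination $t$. A hidden set $B$ of at most $k$ edges is blocked, where $k\ge1$, and $G-B$ still contains an $s$--$t$ path. The status of an edge is revealed at its endpoints. A randomized algorithm is $\rho$-competitive if, for every $B$ fixed in advance, the expected cost of its walk is at most $\rho$ times the $s$--$t$ distance in $G-B$.

Westphal~\cite{W} showed that the optimal deterministic ratio is $2k+1$, and proved a randomized lower bound of $k+1$. Bender and Westphal~\cite{BW}, with a correction by Shiri and Salman~\cite{SS}, matched this bound on \emph{path-disjoint} graphs, whose $s$--$t$ paths share only $s$ and $t$. For general graphs, Demaine et al.~\cite{DHLS} gave a pseudo-polynomial algorithm with ratio $(1+\sqrt2/2)k+O(1)$, and Berg\'e et al.~\cite{BHRT} showed that memoryless strategies cannot beat $2k+O(1)$. Recent work gives better deterministic ratios on unit-weighted outerplanar graphs~\cite{outer} and grids~\cite{grids}.

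In the learning-augmented framework of Lykouris and Vassilvitskii~\cite{LV}, an online algorithm also receives a prediction of unknown quality. Bampis, Escoffier and Xefteris~\cite{BEX} brought this framework to $k$-CTP. Their prediction is a set $\hat B$ of at most $k$ edges. An algorithm is \emph{$[a,b]$-competitive} if its ratio is at most $a$ when $\hat B=B$ (consistency) and at most $b$ otherwise (robustness). They proved that the optimal deterministic robustness for consistency below $1+\epsilon$ is $2k-1+4k/\epsilon$. For randomized algorithms they proved a lower bound of $k+k/\epsilon$, and an upper bound of $k+4k/\epsilon$ on path-disjoint graphs. They conjectured that $k+k/\epsilon$ is the right value on these graphs, and verified this for $k=1$ and for uniform costs. We know of no later improvement of these bounds.

\subsection{Our Contribution}

Section~\ref{sec:trade} contains our algorithms; see Table~\ref{tab}. We first prove the conjecture of~\cite{BEX} (Theorem~\ref{th:disjoint}). Our main result, Theorem~\ref{th:main}, then removes the assumption on the graph: for every $k$ and every $\epsilon\le1/12$, the optimal robustness on general graphs is exactly $k+k/\epsilon$. We obtain this value although the optimal randomized ratio without predictions is unknown. For larger $\epsilon$ we do not determine the optimum on general graphs, but Theorem~\ref{th:all} improves on the deterministic optimum for every $\epsilon<2k$.

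\begin{table}[t]
\caption{Robustness for consistency $1+\epsilon$. For $\epsilon\le k$, the lower bound $k+k/\epsilon$ of~\cite{BEX} applies to every row.}\label{tab}
\centering
\renewcommand{\arraystretch}{1.4}
\setlength{\tabcolsep}{4pt}
\begin{tabular}{l|l|l|l}
\hline
Graphs & Range & Bound of~\cite{BEX} & This paper\\ \hline\hline
Path-disjoint & $\epsilon\le k$ & $k+\frac{4k}{\epsilon}$ & $k+\frac k\epsilon$, optimal (Theorem~\ref{th:disjoint})\\ \hline
General & $\epsilon\le\frac1{12}$ & $2k-1+\frac{4k}{\epsilon}$ & $k+\frac k\epsilon$, optimal (Theorem~\ref{th:main})\\ \hline
General & $\epsilon\le 2k$ & $2k-1+\frac{4k}{\epsilon}$ & $2k+\frac k\epsilon+\frac{\epsilon}{4k}$ (Theorem~\ref{th:all})\\ \hline
\end{tabular}
\end{table}

Section~\ref{sec:rob} shows that Theorem~\ref{th:main} cannot extend to the whole range $\epsilon\le k$. We prove a lower bound of $k+1+1/300$ for every even $k\ge4$, with or without predictions. To our knowledge, this is the first proof that Westphal's randomized bound is not tight.

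The idea of interrupting a search to try the best predicted path comes from~\cite{BEX}. Ordering items by randomly rescaled weights is familiar from priority sampling~\cite{DLT}. Without predictions, ordering disjoint paths is closely related to the star search game of~\cite{CDHW,ADL}. Box search with predictions, under a different objective, is studied in~\cite{ALP}.

\section{Preliminaries}

\subsection{Notations}

We write $c(P)$ for the cost of a path $P$, $ALG$ for the cost of the algorithm, and $L$ for the optimal offline cost. An edge or path is \emph{open} if it avoids $B$. Let $P_{pred}$ be a shortest $s$--$t$ path in $G-\hat B$, and let $C=c(P_{pred})$. We write $x^+=\max(x,0)$.

We assume that $P_{pred}$ exists. Otherwise the prediction is certainly wrong, and the known ratios $k+1$ (path-disjoint graphs) and $2k+1$ (general graphs) already meet all our upper bounds.

\subsection{Deterministic and randomized tools}

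To \emph{explore} a path, the traveller follows it from its first vertex. If it is stopped by a blocked edge, it \emph{records} this edge and walks back; the exploration then \emph{fails}. The \emph{current graph} is $G$ without the recorded edges. Our algorithms ignore blockages seen only in passing. If a walk happens to visit $t$ early, stopping there only lowers the cost.

Westphal's algorithm \textsc{Backtrack}~\cite{W} repeatedly explores a shortest $s$--$t$ path of the current graph. It pays at most $2L$ for each edge it records, and at most $L$ for the last path.

We will order actions by random keys, using the following fact.

\begin{lemma}\label{lem:key}
Let $a\ge0$, let $U$ be uniform in $[0,1]$, and let $T\ge0$ be independent of $U$. Then $2a\Pr[aU\le T]\le2\E[T]$.
\end{lemma}
\begin{proof}
For $a>0$ we have $\Pr[aU\le T\mid T]\le T/a$. The case $a=0$ is trivial.\qed
\end{proof}

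\section{Tradeoffs between consistency and robustness}\label{sec:trade}

The lower bound that we match is the following.

\begin{theorem}[{\cite[Theorem 3]{BEX}}]\label{th:bex}
Let $0<\epsilon\le k$. Every randomized $[1+\epsilon,b]$-competitive algorithm has $b\ge k+k/\epsilon$, even on path-disjoint graphs.
\end{theorem}

\subsection{Tradeoffs for path-disjoint graphs}

Let $P_0=P_{pred}$. Let $P_1,\dots,P_m$ be the $k$ cheapest other $s$--$t$ paths, or all of them if there are fewer, and let $c_i=c(P_i)$. Algorithm \textsc{E-Keys} draws independent uniform variables $U_0,\dots,U_m\in[0,1]$ and sets
\[
T_0=\frac{\epsilon}{k}\,C\,U_0,\qquad T_i=c_iU_i\quad(1\le i\le m).
\]
It explores the paths by increasing key $T_i$ until it reaches $t$.

\begin{theorem}\label{th:disjoint}
For $0<\epsilon\le k$, \textsc{E-Keys} is $[1+\epsilon,k+k/\epsilon]$-competitive on path-disjoint graphs.
\end{theorem}
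\begin{proof}
We first check that the list contains an optimal path. Suppose that some path $P$ is not listed, so $m=k$. One of $P_1,\dots,P_k,P$ avoids $\hat B$, hence $C\le c(P)$. Thus all $k+1$ listed paths cost at most $c(P)$, and one of them is open.

Suppose that $P_0$ is open and optimal, as it is when the prediction is correct. By Lemma~\ref{lem:key},
\[
\E[ALG]\le C+\sum_{i\ge1}2c_i\Pr[T_i\le T_0]\le C+2k\E[T_0]=(1+\epsilon)C.
\]
Moreover $1+\epsilon\le k+1\le k+k/\epsilon$.

Otherwise some $P_j$ with $j\ge1$ is open and optimal. Since $2\E[T_j]=c_j$, Lemma~\ref{lem:key} gives
\begin{align*}
\E[ALG]&\le c_j+\sum_{i\ne0,j}2c_i\Pr[T_i\le T_j]+2C\Pr[T_0\le T_j]\\
&\le c_j+(k-1)c_j+\frac k\epsilon\,c_j .
\end{align*}
This is the claimed bound.\qed
\end{proof}

\subsection{Tradeoffs for general graphs}

On a general graph, the optimal path cannot be confined to a list of $k+1$ candidates. We therefore apply random keys to the predicted edges, and check the prediction edge by edge. Once an error is seen, consistency no longer matters and $P_{pred}$ can be skipped. The analysis shows that the budget $kL/\epsilon$ for $P_{pred}$ is fully spent only if a single check reveals an error and this check ends next to $t$. In that case a local search finishes cheaply. In all other cases, the savings on $P_{pred}$ pay for the risk of having to run \textsc{Backtrack}.

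For $e\in\hat B$, let $h_e$ be the distance in $G-\hat B$ from $s$ to the nearer endpoint of $e$, possibly $\infty$. To \emph{test} $e$, the traveller explores a fixed path of $G-\hat B$ realizing $h_e$. If it arrives and sees that $e$ is blocked, the test \emph{confirms}: it records $e$ and returns to $s$, at total cost $2h_e$. Otherwise the test \emph{refutes}. In that case, either the traveller recorded an edge of $B\setminus\hat B$ and is back at $s$, or it has \emph{arrived} at an endpoint of the open edge $e$ and stays there.

\medskip\noindent\textbf{Algorithm} \textsc{E-Verify}
\begin{enumerate}
\item Test, at no cost, all $e\in\hat B$ with $h_e=0$. If a test refutes, return to $s$ and finish with \textsc{Backtrack}.
\item Sort the other edges of $\hat B$ as $e_1,e_2,\dots$ by non-decreasing $h_e$. Let $n$ be the largest index with $nh_{e_n}\le3\epsilon C$, or $0$ if there is none. Let $S=\{e_1,\dots,e_n\}$.
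\item Give each $e\in S$ an independent key $T_e$, uniform in $[0,h_e]$. Give $P_{pred}$ the key $\theta=\epsilon C/(2n)$, or any key if $n=0$.
\item Process these items by increasing key.
\begin{itemize}
\item For $P_{pred}$: explore it. If this fails, continue without recording the edge.
\item For $e\in S$: test it. If the test refutes, drop all remaining items and finish with \textsc{Recover}$(e,T_e)$.
\end{itemize}
\item If the list is exhausted before $t$ is reached, finish with \textsc{Backtrack}.
\end{enumerate}

\noindent\textbf{Procedure} \textsc{Recover}$(w,\tau)$, with all paths taken in the current graph
\begin{enumerate}
\item[(a)] Repeat the following until the traveller has arrived at $w$. Let $Q$ be a shortest $s$--$t$ path. Let $R$ be a shortest path from $s$ to an endpoint of $w$ that avoids $\hat B$. If $R$ exists and $c(R)\le2c(Q)$, explore $R$; success counts as arriving at $w$. Otherwise explore $Q$.
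\item[(b)] Let $v$ be the endpoint reached. While a shortest $v$--$t$ path costs at most $\tau$, explore it.
\item[(c)] Return to $s$ along the path that led to $v$, and finish with \textsc{Backtrack}.
\end{enumerate}

The algorithm does not use $k$, and it makes $O(k)$ shortest-path computations.

\begin{theorem}\label{th:main}
For $0<\epsilon\le1/12$, \textsc{E-Verify} is $[1+\epsilon,k+k/\epsilon]$-competitive on every graph. By Theorem~\ref{th:bex}, this tradeoff is optimal.
\end{theorem}

Fix an instance. If a test refutes in Step~1, the ratio is at most $2k+1\le k+k/\epsilon$. We assume from now on that this does not happen, so all predicted edges with $h_e=0$ are blocked and recorded. We use the following notation.
\begin{itemize}
\item $W\subseteq S$ is the set of edges whose test would refute. It does not depend on the keys. If $W\ne\emptyset$, then $w$ is its edge of smallest key and $\tau=T_w$. Ties have probability zero.
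\item $P^*$ is an optimal path. If it meets $\hat B$, then $f$ is its first edge in $\hat B$, $\ell$ is the cost of the part of $P^*$ before $f$, and $h=h_f$. Thus $0<h\le\ell\le L$. Since $f$ is open, $f\in S$ implies $f\in W$.
\item An edge of $B\setminus\hat B$ is \emph{near} if it has an endpoint within distance $2L$ of $s$ in $G-\hat B$. The number of near edges is $N$.
\item $X$ is the cost of the run with the same keys in which $P_{pred}$ is deleted from the list, and $c_0$ is the cost of exploring $P_{pred}$.
\end{itemize}
Exploring $P_{pred}$ records nothing, so
\begin{equation}\label{eq:split}
\E[ALG]\le\E[X]+c_0\Pr[P_{pred}\text{ is explored in Step 4}].
\end{equation}
We begin with a bound that holds whichever test refutes.

\begin{lemma}\label{lem:recover}
If $\tau\le L$, the test of $w$ and \textsc{Recover}$(w,\tau)$ together cost at most $2h_w+(2j+2N+1)L$, where $j$ is the number of edges they record.
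\end{lemma}
\begin{proof}
The term $2h_w$ pays for the test. If the test arrives at $w$, it also pays for the return in~(c). The final path to $t$ costs at most $L$.

A failed exploration of a path to $t$, in (a), (b) or (c), costs at most $2L$. An explored path $R$ lies in $G-\hat B$ and has $c(R)\le2c(Q)\le2L$. If it fails, it costs at most $4L$ and records a near edge. We charge each of these failures to the edge it records.

It remains to pay for a successful path $R$ and the return along it, at most $4L$ in total. Such a path is explored only if the test of $w$ was stopped by a blocked edge. That edge is near, since $h_w\le c(R)\le2L$. It has not been charged yet, so we charge it $4L$.

No edge is recorded twice. Hence each recorded edge pays at most $2L$, plus another $2L$ if it is near.\qed
\end{proof}

Next we study the time at which an error is detected. When $f\in S$, put
\[
r=|W|-1,\qquad q=\Pr[w\ne f],\qquad \mu=2\E[\tau],\qquad \nu=4\theta\Pr[\tau>\theta].
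\]

\begin{lemma}\label{lem:time}
If $f\in S$, then
\[
h(1-q)\le\mu\le h(1-q/2),\qquad \nu\le\mu,\qquad \nu\le\frac{5L}{r+5}.
\]
\end{lemma}
\begin{proof}
For $x\ge0$ let
\[
\Pi(x)=\prod_{e\in W\setminus\{f\}}(1-x/h_e)^+,\qquad F(x)=\Pr[\tau>x]=(1-x/h)^+\,\Pi(x).
\]
Both are products of non-negative, non-increasing convex functions, so both are non-increasing and convex. Let $x_1,x_2$ be independent and uniform in $[0,h]$. Then
\[
1-q=\E[\Pi(x_1)],\qquad \mu=2\int_0^\infty F(x)\,dx=h\,\E[\Pi(\min(x_1,x_2))].
\]
Monotonicity gives $\mu\ge h(1-q)$. Given $M=\max(x_1,x_2)$, the minimum is uniform in $[0,M]$. Convexity and $\Pi(0)=1$ therefore give
\[
\mu/h\le\tfrac12\bigl(1+\E[\Pi(M)]\bigr)\le1-q/2.
\]

By Jensen's inequality, $\nu=4\theta F(\theta)\le2\int_0^{2\theta}F(x)\,dx\le\mu$. Finally, every $e\in S$ has $h_e\le3\epsilon C/n=6\theta$, so $\Pi(\theta)\le(5/6)^r\le5/(r+5)$. The last claim follows from $4\theta(1-\theta/h)^+\le h\le L$.\qed
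\end{proof}

The second part of the next lemma is the key step. Apart from the near edges, it bounds the cost in excess of $nL$ by a multiple of $L-\mu$.

\begin{lemma}\label{lem:search}
\textup{(i)} We always have $\E[X]\le(3k+2N+2)L$.

\noindent\textup{(ii)} If $f\in S$, then $\E[X]\le(n+2N)L+(4k+2)(L-\mu)$.
\end{lemma}
\begin{proof}
If $f$ does not exist, every $e\in S$ has $h_e\le3\epsilon C\le C\le L$. If $f$ exists but is not in $S$, every $e\in S$ has $h_e\le h\le L$. In both cases all the keys $T_e$ are at most $L$, and each confirming test costs at most $2L$ and records an edge. Lemma~\ref{lem:recover}, or the bound for \textsc{Backtrack} if $W=\emptyset$, gives $X\le(2k+2N+3)L$. This implies~(i).

Assume now that $f\in S$, so $\tau\le T_f\le L$. For $e\in S\setminus\{f\}$ define
\[
Y_e=\begin{cases}L&\text{if }h_e<L/2,\\ 2h_e\,\ind[T_e<T_f]&\text{otherwise,}\end{cases}
\]
and let $Y=\sum_eY_e$. Lemma~\ref{lem:key} gives $\E[Y]\le(n-1)L$. Any tested edge $e\ne f$ has $T_e<T_f$, and hence $2h_e\le Y_e$. By Lemma~\ref{lem:recover},
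\begin{equation}\label{eq:bad}
X\le Y+(2N+1)L+2kL+2h\,\ind[w=f].
\end{equation}
Taking expectations and using $n\le k$ proves (i).

If $\mu\le L/2$, then \eqref{eq:bad} also proves (ii). Indeed $2kL\le4k(L-\mu)$, and by Lemma~\ref{lem:time} we have $2h(1-q)\le2\mu\le2(L-\mu)$.

Suppose then that $\mu>L/2$. Every open edge $e\in\hat B$ has $h_e>L/2$. To see this, note that if $e\in S$ then $e\in W$ and $h_e=2\E[T_e]\ge\mu$, while if $e\notin S$ then $h_e\ge h\ge\mu$. Let $\mathcal G$ be the event that $w=f$ and $T_f\ge L-h$. We claim that on $\mathcal G$,
\begin{equation}\label{eq:good}
X\le Y+(2N+1)L+2k(L-h).
\end{equation}
We account for all the moves.
\begin{itemize}
\item A confirming test of $e$ is paid by $Y_e$.
\item The part of $P^*$ before $f$ is always a candidate for $R$. So the path testing $f$ and every path $R$ cost at most $\ell$. Each failure among them costs at most $2L$ and records a near edge. The successful one costs at most $\ell$.
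\item A path $Q$ explored in (a) has $c(Q)<c(R)/2\le L/2$. It therefore fails, at cost less than $L$, on some edge $e$. The part traversed avoids $\hat B$: otherwise its first predicted edge $e'$ would be open with $h_{e'}<L/2$. If $e\notin\hat B$, then $e$ is near. If $e\in\hat B$, then $0<h_e<L/2<h$, so $e\in S\setminus\{f\}$ and $Y_e=L$. This amount is still unused, because $e$ had not been recorded.
\item In (b), the part of $P^*$ after $v$ is open and costs at most $L-\ell\le L-h\le\tau$. So $t$ is reached in (b). Each failure there costs at most $2(L-h)$, and the final path costs at most $L-\ell$.
\end{itemize}
Summing proves \eqref{eq:good}.

We have $h\Pr[T_f<L-h]\le L-h$, and Lemma~\ref{lem:time} gives $qh\le2(h-\mu)$. Hence $h\Pr[\overline{\mathcal G}]\le(L-h)+2(h-\mu)$. Using \eqref{eq:good} on $\mathcal G$ and \eqref{eq:bad} on its complement, we obtain
\begin{align*}
\E[X]&\le(n+2N)L+2k\bigl(L-h+h\Pr[\overline{\mathcal G}]\bigr)+2h\Pr[T_f<L-h]\\
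&\le(n+2N)L+4k(L-\mu)+2(L-h).
\end{align*}
Since $\mu\le h$, this proves (ii).\qed
\end{proof}

\begin{proof}[of Theorem~\ref{th:main}]
If the prediction is correct, all tests confirm and $P_{pred}$ is open. Lemma~\ref{lem:key} gives
\[
\E[ALG]\le C+\sum_{e\in S}2h_e\Pr[T_e\le\theta]\le(1+\epsilon)C.
\]

For robustness, let $\Lambda=1/\epsilon\ge12$. Put $\chi=0$ if the exploration of $P_{pred}$ is stopped by an edge that is not near, and $\chi=1$ otherwise. The edges of $S\setminus W$ lie in $B\cap\hat B$, so counting blocked edges gives
\begin{equation}\label{eq:N}
N\le k-|S\setminus W|-1+\chi.
\end{equation}
We always have $c_0\le2C$. If $\chi=1$, then $c_0\le\max(C,4L)$. Indeed, $P_{pred}$ is then open or stopped by a near edge. It is a shortest path of $G-\hat B$ containing both endpoints of that edge, so it reaches the edge after a distance of at most $2L$.

\smallskip\noindent\emph{Case 1: $C\le k\Lambda L/3$.}
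Lemma~\ref{lem:search}(i) and \eqref{eq:N} give $\E[X]\le(5k+2\chi)L$. Since $k\Lambda/3\ge4$, we also have $c_0\le(2-\chi)k\Lambda L/3$. By \eqref{eq:split},
\[
\E[ALG]\le\Bigl(5k+\frac{2k\Lambda}{3}\Bigr)L\le(k+k\Lambda)L.
\]

\smallskip\noindent\emph{Case 2: $C>k\Lambda L/3$.}
Then $C>4L$, so $f$ exists and $c_0\le(2-\chi)C$. Moreover $f\in S$. Otherwise $n+1\le k$, and the choice of $n$ would give
\[
L\ge h\ge h_{e_{n+1}}>\frac{3\epsilon C}{n+1}\ge\frac{3\epsilon C}{k}>L.
\]
The path $P_{pred}$ is explored with probability $\Pr[\tau>\theta]=\nu/(4\theta)=\Lambda n\nu/(2C)$. Put $\sigma=L-\nu$. By Lemma~\ref{lem:time},
\[
L-\mu\le\sigma\le L\qquad\text{and}\qquad\sigma\ge\frac{rL}{r+5}.
\]
As $|S\setminus W|=n-r-1$, inequality \eqref{eq:N} reads $N\le k-n+r+\chi$. Now \eqref{eq:split} and Lemma~\ref{lem:search}(ii) yield
\[
\E[ALG]\le nL+2(k-n+r+\chi)L+(4k+2)\sigma+\Bigl(1-\frac\chi2\Bigr)\Lambda n\nu .
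\]
Let $\Delta=(k+k\Lambda)L-\E[ALG]$. Rearranging, and then using $\Lambda\ge12$ and $\sigma\le L$,
\begin{align*}
\Delta&\ge(k-n)\bigl((\Lambda-1)L-4\sigma\bigr)+(\Lambda n-4n-2)\sigma-2rL+\chi\Bigl(\frac{\Lambda n\nu}2-2L\Bigr)\\
&\ge(8n-2)\sigma-2rL+\chi(6n\nu-2L).
\end{align*}
Recall that $n\ge r+1$. If $\chi=0$, then
\[
\Delta\ge\Bigl(\frac{8r+6}{r+5}-2\Bigr)rL\ge0
\]
for every integer $r\ge0$. If $\chi=1$, then $8n-2\ge6n$ and $\sigma+\nu=L$ give $\Delta\ge6nL-2(r+1)L\ge0$.\qed
\end{proof}

For larger $\epsilon$, a simpler algorithm keeps the optimal coefficient of $1/\epsilon$. It interrupts \textsc{Backtrack} when the cost of the next path exceeds a random threshold. The algorithm and its analysis are in Appendix~\ref{app}.

\begin{theorem}\label{th:all}
For $0<\epsilon\le2k$ and known $k$, there is a randomized $[1+\epsilon,\,2k+\frac k\epsilon+\frac\epsilon{4k}]$-competitive algorithm on every graph.
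\end{theorem}

\section{Robustness analysis}\label{sec:rob}

At $\epsilon=k$, the formula $k+k/\epsilon$ equals $k+1$. We show that this robustness is out of reach on general graphs, whatever the consistency.

\begin{theorem}\label{th:lb}
For every even $k\ge4$, there is a series-parallel graph on which every randomized algorithm has competitive ratio at least $k+1+1/300$. The same bound holds for the robustness of every algorithm with predictions.
\end{theorem}
\begin{proof}
Let $m=k/2+1$ and $\delta=1/(6k)$. Take a tree rooted at $t$ whose edges cost $0$. The root has $m$ children, called \emph{branches}. Each branch has two children, called \emph{forks}, and each fork has two leaves. Join $s$ to the two leaves of each fork by a \emph{short} edge of cost $1$ and a \emph{long} edge of cost $1+\delta$. This graph is series-parallel. To \emph{close} a branch or a fork is to block the edge to its parent.

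For $i=1,2$, an instance of the family $\mathcal I_i$ is given by a \emph{target} fork and $i$ branches not containing it. We close these branches, and we close all forks outside them except the target. In $\mathcal I_2$ we also block the edge between the target and the leaf of its short edge.

There are $k-1$ closed forks in $\mathcal I_1$ and $k-3$ in $\mathcal I_2$, so every instance has exactly $k$ blocked edges. The optimum is $1$ in $\mathcal I_1$ and $1+\delta$ in $\mathcal I_2$. Also $|\mathcal I_2|/|\mathcal I_1|=(m-2)/2$. We take $\hat B=\emptyset$, which is wrong in every instance.

Fix a deterministic algorithm, and split its walk into excursions from $s$. An excursion \emph{enters} the fork and the branch to which its first edge leads. If it enters a closed fork or a closed branch, it stays there and must return to $s$. It then costs at least $2$, and at least $2+\delta$ if it starts with a long edge. Consider a uniform instance of $\mathcal I_i$.

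\smallskip\noindent\emph{Observation 1. In expectation, half of the closed forks are entered before the target is first entered.}

Take an instance with target $x$ and a closed fork $x'$. Pair it with the instance in which $x$ and $x'$ exchange roles. The two runs agree until one of these forks is entered. So the closed one is entered first in exactly one of the two runs.

\smallskip\noindent\emph{Observation 2. The number $A$ of closed branches entered before the branch of the target is first entered is uniform in $\{0,\dots,i\}$.}

Condition on the set $J$ formed by the closed branches and the branch of the target. Until the latter is entered, the run does not depend on which unentered member of $J$ it is. So the members of $J$ are first entered in a fixed order, in which the branch of the target has a uniform position.

\smallskip
In $\mathcal I_2$, let $A'\ge A$ count the closed branches entered before the target itself is first entered. Let $\mathcal E$ be the event that $A'\le1$ and the first entry to the target uses its long edge. Put $p=\Pr[\mathcal E]$. Let $Z=1$ if this first entry uses the short edge, and $Z=0$ otherwise. When $Z=1$, that excursion fails at cost $2$. If $A\le1$ and $\mathcal E$ does not occur, then $A'=2$ or $Z=1$. Thus
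\[
A'+Z\ge A+\ind[A\le1]-\ind[\mathcal E],
\]
and Observation~2 gives $\E[A'+Z]\ge5/3-p$. With Observation~1, the expected ratio on $\mathcal I_2$ is at least
\begin{equation}\label{eq:two}
\frac{(k-3)+2(5/3-p)+(1+\delta)}{1+\delta}=k+1+\frac{1/6-2p}{1+\delta}.
\end{equation}

We now show that a large $p$ is costly on $\mathcal I_1$. Let $I\in\mathcal E$ have target $x$. Name its closed branches $y_1,y_2$ so that $y_2$ is not entered before $x$. For each of the two forks $x'$ of $y_2$, let $I'\in\mathcal I_1$ have target $x'$ and closed branch $y_1$. The instances $I$ and $I'$ differ only at the fork $x$ and in the branch $y_2$. So on $I'$ the algorithm enters the closed fork $x$ by its long edge, before it enters the target.

The pair $(I',x)$ determines $(I,x')$. Hence the expected number of such long entries on $\mathcal I_1$ is at least
\[
2p\,|\mathcal I_2|/|\mathcal I_1|=(m-2)p\ge kp/4.
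\]
By the two observations, the expected ratio on $\mathcal I_1$ is therefore at least
\begin{equation}\label{eq:one}
2\Bigl(\frac{k-1}2+\frac12\Bigr)+1+\frac{\delta kp}4=k+1+\frac p{24}.
\end{equation}

Mix $\mathcal I_1$ and $\mathcal I_2$ with weights proportional to $48$ and $1+\delta$. By \eqref{eq:two} and \eqref{eq:one}, every deterministic algorithm has expected ratio at least
\[
k+1+\frac1{6(49+\delta)}>k+1+\frac1{300}.
\]
Yao's principle~\cite{Yao} completes the proof.\qed
\end{proof}

For even $k\ge4$, the tradeoff $[1+\epsilon,k+k/\epsilon]$ is thus achievable on general graphs when $\epsilon\le1/12$, and is not when $300k/301<\epsilon\le k$. We leave open where the transition occurs.

\appendix
\section{Missing proof from Section~\ref{sec:trade}}\label{app}

\begin{proof}[of Theorem~\ref{th:all}]
Let $K=k/\epsilon\ge1/2$, $a=C/(2K)$ and $\Theta=a/U$, with $U$ uniform in $(0,1]$. Run \textsc{Backtrack}. The first time the next path costs more than $\Theta$, interrupt it and explore $P_{pred}$, unless $P_{pred}$ contains a recorded edge. If $t$ is not reached, resume \textsc{Backtrack}, keeping all recorded edges. If $L=0$, there is no interruption and the cost is $0$, so assume that $L>0$.

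Suppose that the prediction is correct. Without interruption, \textsc{Backtrack} would fail on at most $k$ fixed paths, of costs $c_1\le c_2\le\cdots$. Our algorithm explores the $i$-th of them only if $c_iU\le a$. By Lemma~\ref{lem:key}, each contributes at most $2a$ in expectation. The final path costs $C$, so $\E[ALG]\le C+2ka=(1+\epsilon)C$.

Now consider any instance. If $P_{pred}$ is not explored at an interruption, then $ALG\le(2k+1)L$. If it is, then $ALG\le(2k-1)L+2C$. Indeed, if $P_{pred}$ fails, it records a new edge and leaves at most $k-1$ other failures. If it is open, then $C\ge L$ and $ALG\le2kL+C$.

All paths of \textsc{Backtrack} cost at most $L$, so an interruption requires $\Theta<L$. With $x=a/L$, this has probability $(1-x)^+$, and $C/L=2Kx$. Therefore
\[
\frac{\E[ALG]}{L}\le2k+1+2(1-x)^+(2Kx-1)^+\le2k+1+\frac{(2K-1)^2}{4K}.
\]
The right-hand side equals $2k+K+1/(4K)$, as claimed.\qed
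\end{proof}

\end{document}
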